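\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}

\newtheorem{theorem}{Theorem}[section]
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\ptrue}{\pi_{\rm true}}

\begin{document}

\title{A Short Proof of Posterior Convergence for Relaxed Differential Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the mean of a regression model solves an ordinary differential equation (ODE), the likelihood is seldom available in closed form. Lee, Lee and Dass (2017) replace the ODE by a Runge-Kutta recursion with Gaussian noise of variance $u^2$. Their main theorem states that, if the vector field is continuous in the state, the posterior density converges everywhere to that of the noiseless recursion as $u\to0$. We prove this theorem in a few lines under the same hypotheses. Once the noise is written as $u$ times a fixed standard normal vector, the path is a continuous function of $u$, and dominated convergence finishes the proof. The same representation gives their second theorem, convergence to the posterior of the exact ODE model, and lets the mesh and the noise vanish simultaneously. Their third theorem, an error rate in the sample size, holds for the likelihood but fails as stated for the normalized posterior. We prove it under two further conditions, neither of which can be dropped.
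\end{abstract}

\section{Introduction}

The cooling of a body, the firing of a neuron and the cycles of predators and prey are all described by ordinary differential equations (ODEs) with unknown parameters. Few such equations can be solved explicitly. Bayesian inference therefore works with an approximate model, and one needs to know that its posterior is close to the intended one. We first recall what is known about this question.

For deterministic solvers, Capistr\'an et al.\ (2016) compared the numerical and exact models through their Bayes factor, and Capistr\'an et al.\ (2022) bounded the solver error that keeps this factor near one. Dass et al.\ (2017) combined a one-step solver with a Laplace approximation and related the mesh to the sample size.

For solvers with noise, Conrad et al.\ (2015) proved mean square convergence of the path when the vector field is globally Lipschitz. Lie et al.\ (2018) wrote the likelihood as an average over the randomness of the solver, and bounded the Hellinger error of the posterior by moments of the error in the log-likelihood. Lee, Lee and Dass (2017), henceforth LLD, added noise in order to obtain a state-space model to which fast filters apply. Yang and Lee (2020) used the same relaxation for variational inference.

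The relaxation is justified by Theorem 4.1 of LLD,\footnote{All statements and theorem numbers of LLD refer to arXiv:1705.04436.} which gives convergence of the posterior density at every point and assumes only that the vector field is continuous in the state. The only earlier proof we know at this generality is the original one. A first lemma treats one transition by moment generating functions, the Cram\'er-Wold device and the portmanteau theorem. A second lemma obtains convergence in probability of the whole path by an induction that uses conditioning and bounded convergence. The portmanteau theorem then handles the numerator of the posterior, and dominated convergence handles the denominator.

In this paper, we show that the dominated convergence step is enough by itself. We integrate over the standardized noise instead of the states. The measure of integration then does not depend on the noise level, so no convergence of distributions has to be established and neither lemma is needed. The ingredients are familiar. The change of variables is the non-centered parametrization of Markov chain Monte Carlo (Papaspiliopoulos et al., 2007), and the dominating function is the one used by LLD. The closest argument in spirit is that of Latz (2020), who showed that a continuous and dominated likelihood makes the posterior continuous in the data.

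Section \ref{sec:models} fixes the models and the prior. Section \ref{sec:conv} states the main theorem and then treats the two other theorems of LLD, which play no part in its proof. Section \ref{sec:examples} contains two counterexamples concerning the error rate, and section \ref{sec:disc} has closing remarks. The three theorems are proved in the appendix.

\section{The Differential Equation Model and Its Relaxation}\label{sec:models}

\subsection{The exact and the discretized model}

Let $x(t)\in\bbR^p$ solve
$$\dot x(t)=f(x(t),t;\theta),\qquad x(0)=x_0,$$
where $\theta\in\Theta\subset\bbR^q$ and $f$ is Borel measurable. Given times $0=t_0\le t_1\le\dots\le t_n\le T$, the \emph{true model} is
\begin{equation}\label{true}
y_i=x_i+\epsilon_i,\qquad x_i=x(t_i),\qquad \epsilon_i\overset{iid}{\sim}N_p(0,\lambda^{-1}I_p),\qquad i=1,\dots,n.
\end{equation}

A fourth order Runge-Kutta step of length $\delta$ from time $t$ is the map $x\mapsto x+\delta\,\psi(x,t,\delta;\theta)$, where $\psi=(k_1+2k_2+2k_3+k_4)/6$ and
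\begin{align*}
k_1&=f(x,t;\theta), & k_2&=f(x+\tfrac{\delta}{2}k_1,\,t+\tfrac{\delta}{2};\theta),\\
k_3&=f(x+\tfrac{\delta}{2}k_2,\,t+\tfrac{\delta}{2};\theta), & k_4&=f(x+\delta k_3,\,t+\delta;\theta).
\end{align*}
Let $g_i^m(\cdot\,;\theta)$ be the composition of $m$ equal steps leading from $t_{i-1}$ to $t_i$. The \emph{differential equation model} (DEM) replaces $x_i$ in \eqref{true} by
$$x_i^m=g_i^m(x_{i-1}^m;\theta),\qquad x_0^m=x_0 .$$

\subsection{The relaxed model, the prior and the posteriors}

The \emph{relaxed model}, with relaxation parameter $u>0$, replaces $x_i$ in \eqref{true} by
\begin{equation}\label{relaxed}
\tilde x_i=g_i^m(\tilde x_{i-1};\theta)+\eta_i,\qquad \tilde x_0=x_0,\qquad \eta_i\overset{iid}{\sim}N_p(0,u^2I_p),
\end{equation}
where the $\eta_i$ are independent of the parameters and of the $\epsilon_i$.

The unknown parameter is $\omega=(x_0,\theta,\lambda)$. Its prior $\pi$ is that of LLD:
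$$x_0\mid\lambda\sim N_p(\mu,c\lambda^{-1}I_p),\qquad \lambda\sim{\rm Gamma}(a,b),$$
with $a,b,c>0$ and $b$ the rate, while $\theta$ is independent of $(x_0,\lambda)$ and has an arbitrary proper prior.

Bold letters denote stacked vectors in $\bbR^{np}$, such as $\by=(y_1,\dots,y_n)$, and $\|\cdot\|$ is the Euclidean norm. Put
$$\ell({\bf v},\lambda)=\lambda^{np/2}\exp\Big(-\frac{\lambda}{2}\|\by-{\bf v}\|^2\Big).$$
Up to a common constant, the likelihoods of the three models are
$$L(\omega)=\ell(\bx,\lambda),\qquad L_m(\omega)=\ell(\bx^m,\lambda),\qquad L_{m,u}(\omega)={\rm E}\,[\,\ell(\tilde\bx,\lambda)\mid\omega\,].$$
Let $Z$, $Z_m$ and $Z_{m,u}$ be their integrals against the prior. The posterior densities are
$$\ptrue=\frac{L\,\pi}{Z},\qquad \pi_m=\frac{L_m\,\pi}{Z_m},\qquad \pi_{m,u}=\frac{L_{m,u}\,\pi}{Z_{m,u}} .$$
For $u=0$ the relaxed model is the DEM, so $\pi_{m,0}=\pi_m$.

\section{Convergence of the Posterior}\label{sec:conv}

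\subsection{Convergence as the noise vanishes}

The main theorem is Theorem 4.1 of LLD. The data and $m$ are fixed.

\begin{theorem}\label{thm:u}
If $f(x,t;\theta)$ is continuous in $x$, then $\pi_{m,u}(\omega)\to\pi_m(\omega)$ for every $\omega$ as $u\to0$.
\end{theorem}

\subsection{Convergence as the mesh is refined}

The case $u=0$ of the next result gives Theorem 4.2 of LLD, where continuity in $(x,t)$ is part of the standing assumption that $f$ is smooth.

\begin{theorem}\label{thm:m}
For each $\theta$, let $f$ be continuous in $(x,t)$ and satisfy
\begin{equation}\label{lip}
\|f(x,t;\theta)-f(x',t;\theta)\|\le\Lambda_\theta\|x-x'\|,\qquad x,x'\in\bbR^p,\ t\in[0,T],
\end{equation}
with $\Lambda_\theta<\infty$. Then $\pi_{m,u}(\omega)\to\ptrue(\omega)$ for every $\omega$ as $m\to\infty$ and $u\to0$ at arbitrary relative speeds, the value $u=0$ being allowed.
\end{theorem}

\subsection{The error rate as the sample size grows}\label{sec:rate}

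Now let $n\to\infty$ with $T$ fixed, and let $y_i=y(t_i)$ for a bounded function $y$ on $[0,T]$. In this subsection $\psi$ may be the increment of any explicit Runge-Kutta method of order $K\ge1$. Order $K$ has its usual meaning: a step of length $\delta$ started on the exact solution has error at most $C(x_0,\theta)\,\delta^{K+1}$. With $h=\max_i(t_i-t_{i-1})$ and $R>0$, suppose that
\begin{equation}\label{mesh}
\delta_n:=h/m=O(n^{-\alpha}),\qquad \alpha\ge(1+R)/K,
\end{equation}
so that $n\delta_n^K=O(n^{-R})$.

Theorem 4.3 of LLD assumes in addition that $\sup_\theta\Lambda_\theta<\infty$, that the trajectory is compact, and that $f$ has a continuous $K$th derivative in $t$. It asserts that
\begin{equation}\label{rate}
\pi_m(\omega)=\ptrue(\omega)\,\big(1+O(n^{-R})\big)\qquad\text{for every }\omega .
\end{equation}
The proof given there estimates $L_m/L$ at a fixed $\omega$ but does not estimate $Z_m/Z$. Section \ref{sec:examples} shows that \eqref{rate} can fail under these hypotheses. We therefore add two conditions.
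\begin{itemize}
\item[B1.] $\sup_{t,\theta}\|f(0,t;\theta)\|<\infty$, and $C(x_0,\theta)$ is bounded on $\{\|x_0\|\le\rho\}\times\Theta$ for every $\rho$.
\item[B2.] There is $\kappa>0$ such that $\inf_{x_0,\theta}\|\by-\bx\|^2\ge\kappa n$ for all large $n$.
\end{itemize}
By Taylor's theorem, B1 holds when $\Theta$ is compact and $f$ is smooth in $(x,t,\theta)$. Condition B2 says that the least squares estimate of the error variance stays away from zero.

\begin{theorem}\label{thm:rate}
Assume the hypotheses of Theorem \ref{thm:m} with $\sup_\theta\Lambda_\theta<\infty$. Let $y$ be bounded, let the method have order $K$, and let \eqref{mesh} hold.
\begin{itemize}
\item[(a)] For every $\omega$, $L_m(\omega)/L(\omega)=1+O(n^{-R})$.
\item[(b)] Under B1 and B2, $Z_m/Z=1+O(n^{-R})$, and hence \eqref{rate} holds.
\end{itemize}
\end{theorem}

Part (b) and the examples use the gamma integral over $\lambda$, as in Dass et al.\ (2017). Put $N=(n+1)p+2a$ and
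$$D=\big(2b+\|x_0-\mu\|^2/c+\|\by-\bx\|^2\big)^{1/2},\qquad I=\iint D^{-N}\,dx_0\,\pi(d\theta),$$
and define $D_m$ and $I_m$ with $\bx^m$ in place of $\bx$. The product of $L$ and the prior density of $(x_0,\lambda)$ is a constant times $\lambda^{N/2-1}e^{-\lambda D^2/2}$. The same holds for $L_m$ and $D_m$ with the same constant, so
\begin{equation}\label{ZI}
Z_m/Z=I_m/I .
\end{equation}

\section{Examples}\label{sec:examples}

In both examples $p=1$, $T=1$, $\mu=0$, $t_i=i/n$ and $m=1$. The function $f$ is smooth and does not depend on $x$, so the fourth order method is Simpson's rule. All hypotheses of Theorem 4.3 of LLD hold with $K=4$, $\alpha=1$ and $R=3$. By Theorem \ref{thm:rate}(a) and \eqref{ZI}, assertion \eqref{rate} would force $I_1/I=1+O(n^{-3})$. The symbols $c_1,c_2,\dots$ denote positive constants independent of $n$.

\subsection{An unbounded frequency}

Let $f=\cos(\theta t)$, let $\theta$ have prior density $6\theta^{-2}$ on $[6,\infty)$, and let $y(t)=t$. The solution $x_0+\sin(\theta t)/\theta$ stays within $1/6$ of $x_0$. For $n\ge2$ we have $\sum_i(t_i-x_0)^2\ge(n^2-1)/(12n)\ge n/16$. Hence $\|\by-\bx\|\ge\sqrt n/4-\sqrt n/6=\sqrt n/12$. Thus B2 holds, and
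$$I\le(\sqrt n/12)^{2-N}\int\frac{dx_0}{2b+x_0^2/c}=c_1(\sqrt n/12)^{2-N}.$$

Simpson's rule evaluates $f$ only at multiples of $1/(2n)$. If $\theta$ is within $1/n$ of the number $4\pi n$, all these values are within $1/n$ of $1$. If also $|x_0|\le1/n$, then $|y_i-x_i^1|\le2/n$ for all $i$, so $D_1\le c_2$. These pairs $(x_0,\theta)$ have $dx_0\,\pi(d\theta)$-measure at least $c_3n^{-4}$. Therefore
$$I_1/I\ge (c_3/c_1)\,n^{-4}\,c_2^{-N}(\sqrt n/12)^{N-2}\to\infty .$$
So $\pi_1(\omega)/\ptrue(\omega)\to0$ at every $\omega$, and B1 cannot be dropped.

\subsection{An almost perfect fit}

Let $f=5t^4$ for all $\theta$, so that B1 holds and $x(t)=x_0+t^5$. On an interval of length $\delta$, Simpson's rule overestimates the integral of $f$ by exactly $\delta^5/24$. Hence $x_i^1=x_i+\varepsilon t_i$ with $\varepsilon=n^{-4}/24$.

Take $y(t)=t^5+w(t)$, where $w(j/\nu)=\nu^{-1/2}(j/\nu-1/2)$ for primes $\nu$ and integers $0<j<\nu$, and $w=0$ elsewhere. As $n\to\infty$ through the primes, the values $w_i=w(t_i)$ satisfy
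$$\sum_iw_i=0,\qquad \sum_iw_i^2\le\frac14,\qquad \sum_iw_it_i=\frac1{\sqrt n}\sum_{i<n}\Big(t_i-\frac12\Big)^2\sim\frac{\sqrt n}{12}.$$
Both $D^2$ and $D_1^2$ are quadratics in $x_0$ with leading coefficient $n+1/c$. The minimum of $D^2$ is $Q=2b+\sum_iw_i^2\le 2b+1/4$. The minimum $Q_1$ of $D_1^2$ is at most its value at $x_0=0$, so for large prime $n$
$$Q_1\le Q-2\varepsilon\sum_iw_it_i+n\varepsilon^2\le Q\,(1-c_4n^{-7/2}).$$
Translating and rescaling $x_0$ in the two integrals gives
$$I_1/I=(Q/Q_1)^{(N-1)/2}\ge1+c_5n^{-5/2}.$$
So \eqref{rate} fails, and B2 cannot be dropped.

\section{Discussion}\label{sec:disc}

The law of the states becomes singular as $u\to0$, which is why a proof in terms of the states leads to weak convergence. In terms of the standardized noise, $u=0$ is an ordinary value of a parameter in a continuous integrand. No moments of the path are needed. This matters at the generality of Theorem \ref{thm:u}: for $f(x)=\exp(x^4)$ and $t_2>t_1$, the state $\tilde x_2$ has infinite mean for every $u>0$, so arguments based on moments of the solver error are unavailable.

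The proofs of Theorems \ref{thm:u} and \ref{thm:m} do not use normality or mutual independence of the $\eta_i$. They apply whenever $(\eta_1,\dots,\eta_n)$ is $u$ times a random vector with a fixed law, and to any proper prior under which $\lambda^{np/2}$ has finite mean. Both limits also hold in total variation, since probability densities that converge pointwise to a probability density converge in $L^1$ (Scheff\'e's lemma). Like the results of LLD, ours concern the posteriors themselves and do not cover the Monte Carlo error of a filter used to compute them.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:u}]
For $u\ge0$ and $z=(z_1,\dots,z_n)\in\bbR^{np}$, define
\begin{equation}\label{path}
X_0=x_0,\qquad X_i=g_i^m(X_{i-1};\theta)+uz_i,\qquad F_{m,u}(\omega,z)=\ell({\bf X},\lambda).
\end{equation}
When $z$ has the standard normal law $\gamma$ on $\bbR^{np}$, this recursion is \eqref{relaxed}. Hence
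\begin{equation}\label{rep}
L_{m,u}(\omega)=\int F_{m,u}(\omega,z)\,\gamma(dz),\qquad Z_{m,u}=\iint F_{m,u}(\omega,z)\,\gamma(dz)\,\pi(d\omega).
\end{equation}
Each $g_i^m$ is built from $f$ by finitely many linear combinations and compositions, so it is continuous in $x$. For fixed $(\omega,z)$, the map $u\mapsto F_{m,u}(\omega,z)$ is therefore a composition of continuous maps, and its value at $u=0$ is $L_m(\omega)$. Moreover $0<F_{m,u}\le\lambda^{np/2}$. This bound does not depend on $z$ and has finite mean under the gamma prior. Dominated convergence in \eqref{rep} gives $L_{m,u}(\omega)\to L_m(\omega)$ and $Z_{m,u}\to Z_m>0$, and the theorem follows on taking the ratio.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:m}]
We use the classical error estimate for one-step methods (Henrici, 1962), with the noise as an extra perturbation. Fix $(\omega,z)$ and omit $\theta$ from the notation. By the Picard-Lindel\"of theorem, the ODE has a unique $C^1$ solution on $[0,T]$. Let $\Delta=\{(t,\delta):t,\delta\ge0,\ t+\delta\le T\}$. From its definition and \eqref{lip}, $\psi$ is continuous on $\bbR^p\times\Delta$, is Lipschitz in $x$ there with some constant $M$, and equals $f$ at $\delta=0$. The function
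$$r(t,\delta)=\int_0^1\dot x(t+s\delta)\,ds-\psi(x(t),t,\delta)$$
is thus uniformly continuous on $\Delta$ and vanishes at $\delta=0$. So the largest value $r_m$ of $\|r\|$ over the $nm$ steps of the method tends to $0$ as $m\to\infty$.

We have $x(t+\delta)=x(t)+\delta\psi(x(t),t,\delta)+\delta r(t,\delta)$. A step of length $\delta$ therefore turns an error of size $d$ into one of size at most $e^{M\delta}d+\delta r_m$. Adding $uz_i$ increases the error by at most $u\|z_i\|$. The step lengths sum to at most $T$, so the path \eqref{path} satisfies
\begin{equation}\label{global}
\max_i\|X_i-x_i\|\le e^{MT}\Big(Tr_m+u\sum_{i=1}^n\|z_i\|\Big).
\end{equation}
Hence $F_{m,u}(\omega,z)\to L(\omega)$. Dominated convergence in \eqref{rep}, with the same bound $\lambda^{np/2}$, gives $L_{m,u}(\omega)\to L(\omega)$ and $Z_{m,u}\to Z>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
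The increment of any explicit Runge-Kutta method is Lipschitz in $x$, now with $M$ independent of $\theta$, so \eqref{global} applies. Order $K$ gives $r_m\le C(x_0,\theta)\delta_n^K$. Taking $u=0$, we obtain
\begin{equation}\label{err}
\|\bx^m-\bx\|\le Te^{MT}C(x_0,\theta)\sqrt n\,\delta_n^K .
\end{equation}

(a) For fixed $\omega$ we have $\|\by-\bx\|=O(\sqrt n)$. By \eqref{err},
$$\Big|\log\frac{L_m}{L}\Big|\le\frac\lambda2\,\|\bx^m-\bx\|\,\big(2\|\by-\bx\|+\|\bx^m-\bx\|\big)=O(n\delta_n^K)=O(n^{-R}).$$

(b) We first discard large $x_0$. By B1 and \eqref{lip}, $\|\psi\|\le M'(1+\|x\|)$ with $M'$ independent of $t$, $\delta$ and $\theta$. A step of length $\delta$ thus multiplies $1+\|x\|$ by a factor in $[1-M'\delta,1+M'\delta]$. Once $M'\delta_n\le1/2$, it follows that
$$H^{-1}\le\frac{1+\|x_i^m\|}{1+\|x_0\|}\le H,\qquad H=e^{2M'T}.$$
Letting $m\to\infty$ with $n$ fixed gives the same bounds for $x_i$.

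By the upper bound, there is a constant $A$, independent of $n$ and $\theta$, such that $D\le A\sqrt n$ when $\|x_0\|\le1$. So $I\ge V(A\sqrt n)^{-N}$, where $V$ is the volume of the unit ball. Put $\rho=H(2A+1+\sup_t\|y(t)\|)$. By the lower bound, both $D$ and $D_m$ are at least $2A\sqrt n\,\|x_0\|/\rho$ when $\|x_0\|>\rho$. This region therefore contributes to each of $I$ and $I_m$ at most
$$(2A\sqrt n)^{-N}\int_{\|x_0\|>\rho}\Big(\frac{\rho}{\|x_0\|}\Big)^Ndx_0=(2A\sqrt n)^{-N}\,\frac{pV\rho^p}{N-p}=O(2^{-N})\,I .$$

On $\{\|x_0\|\le\rho\}\times\Theta$, the triangle inequality, \eqref{err} and B1 give $|D_m-D|\le\|\bx^m-\bx\|=O(\sqrt n\,\delta_n^K)$ uniformly, while $D\ge\sqrt{\kappa n}$ by B2. Since $N=O(n)$, we have uniformly on this set
$$D_m^{-N}=D^{-N}\big(1+O(\delta_n^K)\big)^{-N}=D^{-N}\big(1+O(n^{-R})\big).$$
Adding the two regions gives $I_m=I\,(1+O(n^{-R}))$. Now use \eqref{ZI} and part (a).
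\end{proof}

\end{document}
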